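# Round–Memory Trade-offs for Client-First Fair Range k-Supplier Clustering with Sharded Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Yue, Wu, Lin and Guo gave a $(3+\epsilon)$-approximation for fair range $k$-supplier with $m$ disjoint groups. It reads all clients, then all suppliers, and keeps $O(mk)$ points per distance scale. We show that its client stage cannot be parallelized without losing either this ratio or this memory bound.

Suppose the clients lie on $s$ shards, which exchange bounded-size messages for $r$ rounds before a coordinator makes one pass over the suppliers. Fix $s$, $r$ and a ratio strictly between 3 and 5, and let $2\le m\le k/(2(s+r))$. In general metrics, the memory needed by the coordinator is then $mk^{\lceil s/r\rceil}$, up to logarithmic factors. The lower bound is unconditional. It holds for randomized algorithms and arbitrary encodings, on instances of size polynomial in $k$ and the message length. The matching algorithm sends $\tilde O(k)$ points per message and uses exponential-time post-processing. The threshold 5 is exact, since ratio 5 needs only one round and $O(mk)$ points. For a single group and $k\ge 2r+2$, we show that any ratio below 5 still requires memory exponential in $s/r^2$.

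## 1 Introduction

Fair clustering asks for centers that serve the data well and represent several groups. In fair range $k$-supplier, we select at most $k$ suppliers so as to minimize the largest distance from a client to the selection. The number selected from each group must lie in a given range.

Lu et al. [12] proposed the *client-first* streaming model for this problem, motivated by databases that can choose the order in which their tables are read. Their algorithm compresses the clients into at most $k$ well-separated representatives per scale. It then keeps a nearest supplier of each group for each representative. Its ratio $3+\epsilon$ is essentially optimal for polynomial time [8].

Large tables are usually divided into shards, and the algorithm of [12] would have to visit them one after another. It is natural to ask whether the shards can be processed in parallel instead.

Two approaches suggest themselves. We can thin out the union of the shards' representatives, which raises the ratio from 3 to 5. Alternatively, we can keep all of them. An optimal supplier may then serve one representative from each of the $s$ shards, and remembering a supplier for every such combination takes about $mk^s$ points. We prove that one of these two losses is unavoidable, and we determine how much additional rounds help.

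### 1.1 Related Work

**Fair range clustering.** Hochbaum and Shmoys [8] established the factor 3 for $k$-supplier. Gadekar et al. [4] obtained it in polynomial time for disjoint groups with lower bounds, and Lu et al. [12] for ranges.

**Large-scale setting.** Malkomes et al. [13] merged local farthest-first traversals [5] to get a distributed 4-approximation for $k$-center. Chiplunkar et al. [3] showed that 4 is optimal if each machine sends one small subset of its points and the centers are chosen among the points sent. Their proof hides critical points among identical-looking ones, as ours does. Haqi and Zarrabi-Zadeh [7] reached $3+\epsilon$ for $k$-supplier in constantly many parallel rounds, with communication that grows polynomially in the input size. Kale [9] proved an $\Omega(k^2)$ one-pass bound for partition-matroid center, and we borrow his device of using up quotas late in the stream. The bounds of [3, 9] are the closest to ours. Neither relates rounds among clients to memory for suppliers.

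**Communication lower bounds.** We use round elimination for pointer jumping on a tree [6, 14] and Shamir's secret sharing [17]. Presenting the complement of a random earlier set is a standard device for set cover [1, 15]. The usual embedding of set cover into $k$-supplier gives hardness only below ratio 3. Our main technical contribution is an embedding that works for every ratio below 5 and survives $r$ rounds.

### 1.2 Our Contributions

- **A lower bound with the exact exponent.** For $m\ge2$ and $k\ge2m(s+r)$, every ratio below 5 requires at least $\frac{m-1}{2}\big(k/(11(s+r)^2)\big)^{\lceil s/r\rceil}-3$ bits (Theorem 1). Thus, for fixed $s\ge 2$, saving even one round over the sequential algorithm makes the memory quadratic in $k$.
- **Lower bounds without fairness.** For one group and $k\ge2r+2$, every ratio below 5 requires memory exponential in $s/r^2$. For fixed $r$ and $k=2r+2$, the product of the memory and the number of supplier passes is exponential in $s$ (Theorem 2).
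- **Matching algorithms.** Ratio $3+\epsilon$ is achievable with $O(m(k+1)^{\lceil s/r\rceil})$ points per scale. Ratio 5 is achievable with one round and $O(mk)$ points (Theorems 3 and 4). Both algorithms adapt known ideas, and we do not optimize their running time.

The lower bounds hold for every message length $B$, on instances whose size depends on $B$.

## 2 Preliminaries and Problem Formulation

Let $(\mathcal X,d)$ be a finite metric space known to all parties. Its aspect ratio is $\Delta$, and a point is named by $\lceil\log_2|\mathcal X|\rceil$ bits. An instance of FR-$k$-SUP has clients $C\subseteq\mathcal X$ and suppliers $F\subseteq\mathcal X$, with $F$ partitioned into groups $F_1,\dots,F_m$.

A set $S\subseteq F$ is *feasible* if $|S|\le k$ and $\alpha_g\le|S\cap F_g|\le\beta_g$ for all $g\in[m]$. Its cost is $\max_{c\in C}d(c,S)$. We assume that a feasible set exists and write $R^*$ for the optimal cost. The parameters $k,m,\boldsymbol\alpha,\boldsymbol\beta$ are public.

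**Definition 1.** ($(r,B,M)$-algorithm) The clients are divided among $s$ shards.

- **Client stage.** In each of $r\ge1$ rounds, all shards simultaneously broadcast $B\ge1$ bits each. A message may depend on the shard's clients and on all earlier rounds. We denote the transcript by $\Pi$.
- **Supplier stage.** A coordinator reads the suppliers and their groups once, in arbitrary order. Between arrivals it keeps a state of $M$ bits. It then outputs at most $k$ points.

Computation, shared randomness and read access to $\Pi$ are free. The algorithm has *ratio* $\rho$ if, on every input, it outputs a feasible set of cost at most $\rho R^*$ with probability at least $2/3$.

The algorithm of [12] fits this model with $s=r=1$.

## 3 Lower Bounds for FR-k-SUP

We turn a covering problem on a ground set $U$ into a clustering instance. Each element of $U$ becomes a collection of clients, divided into $r+1$ levels. The last level consists of a single *hidden client*. The suppliers adjacent to hidden clients carry a secret label, which $r$ rounds do not reveal. Without that label, a solution has cost below 5 only if it covers $U$.

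All proofs for this section are in Appendix A.

### 3.1 Hard Instances

Let $q$ be the least prime with $q\ge\max\{400r^2sB,\,20k\}$. We regard the shard indices $1,\dots,s$ as nonzero elements of $\mathbb Z_q$. A *line* is a polynomial of degree at most one over $\mathbb Z_q$.

Let $U$ be a nonempty finite set in which each $u$ has an *owner* $o(u)\in[s]$. An *item* is a triple $(\ell,T,g)$ consisting of a level $\ell\in[r+1]$, a set $T\subseteq U$ and a group $g\in[m]$. If $\ell\le r$, we require the elements of $T$ to have distinct owners. Fix a family of items and integers $H,k_0\ge0$.

#### 3.1.1 Metric Space

A *client point* is a tuple $(u,a,\sigma,x)\in U\times\mathbb Z_q^r\times\mathbb Z_q^r\times\mathbb Z_q$. We call $a$ its address and $x$ its label.

A *supplier point* consists of an item $(\ell,T,g)$ of the family, lines $Q_1,\dots,Q_r$, and a tag in $\{0,\dots,H\}$. If $\ell=r+1$, it also has a label in $\mathbb Z_q$. It belongs to group $g$. It is adjacent to $(u,a,\sigma,x)$ exactly when $u\in T$ and the following holds.

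- If $\ell\le r$: we have $\sigma_i=Q_i(o(u))$ for $i\le\ell$, $a_i=Q_i(0)$ for $i<\ell$, and $a_\ell\ne Q_\ell(0)$.
- If $\ell=r+1$: we have $\sigma_i=Q_i(o(u))$ and $a_i=Q_i(0)$ for all $i\le r$, and the two labels are equal.

We add $k_0$ *isolated clients*. Each is adjacent only to $m$ private supplier points, one per group, which have no other neighbors.

Let $d$ be the shortest-path distance in this graph, truncated at 5. This is a metric. Since the graph is bipartite, every client–supplier distance is 1, 3 or 5.

#### 3.1.2 Client Distribution

Choose lines $P_1,\dots,P_r$ and a label $\xi\in\mathbb Z_q$ independently and uniformly. Let $w=(P_1(0),\dots,P_r(0))$.

Shard $j$ has a table $D_j$ with one entry in $\mathbb Z_q$ for every string over $\mathbb Z_q$ of length at most $r$. These strings form a tree. Writing $w_{<i}=(w_1,\dots,w_{i-1})$, we set
$$D_j(w_{<i})=P_i(j)\quad(i\in[r]),\qquad D_j(w)=\xi .$$
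All other entries of all tables are independent and uniform.

For every $u$ with $o(u)=j$ and every $a\in\mathbb Z_q^r$, shard $j$ receives the client
$$c(u,a)=\big(u,\ a,\ (D_j(a_{<1}),\dots,D_j(a_{<r})),\ D_j(a)\big).$$
Shard 1 also receives the isolated clients. There are $|U|q^r+k_0$ clients in total.

The *level* of an address $a\ne w$ is the least $\ell$ with $a_\ell\ne w_\ell$. The address $w$ has level $r+1$, and $h_u=c(u,w)$ is the hidden client of $u$. A supplier point is *genuine* if its lines are $P_1,\dots,P_r$.

One value $P_i(j)$ reveals nothing about $w_i$, so a shard cannot recognize its hidden clients. Two such values determine $P_i$. This is what prevents shortcuts through points of $\mathcal X$ outside the instance.

**Lemma 1.** *Let $f$ be a genuine supplier point with item $(\ell,T,g)$, and with label $\xi$ if $\ell=r+1$. Then $d(f,c(u,a))=1$ for every $u\in T$ and every address $a$ of level $\ell$.*

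**Lemma 2.** *Let $f$ be a genuine supplier point with item $(\ell,T,g)$ that does not carry the label $\xi$. Then $d(f,h_u)\ge3$ for all $u\in U$, and $d(f,h_u)=5$ for all $u\notin T$.*

**Lemma 3.** *Consider any client stage with $r$ rounds and $B$-bit messages. A list of at most $k$ labels computed from $\Pi$, $P_1,\dots,P_r$ and randomness independent of the client data contains $\xi$ with probability at most $1/10$.*

### 3.2 Reduction from Covering

A *scheme* consists of $U$ with its owners, the number $k_0$, a set $E$ of *early items*, and a finite set $Y$ of *contexts*. Each $y\in Y$ specifies a set $L_y$ of *late items*, disjoint from $E$. It also specifies nonnegative integers $k_1(y),\dots,k_m(y)$ with sum $k_0$.

For a set $I$ of items, let $I_g$ be its items in group $g$. We say that $I$ *fits* $y$ if
$$|I|+k_0\le k\qquad\text{and}\qquad |I_g|+k_g(y)\le\beta_g\quad\text{for all }g .$$
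The scheme is *complete* if, for every $y$, some $I\subseteq E\cup L_y$ satisfies three conditions:

- $I$ fits $y$;
- $|I_g|+k_g(y)\ge\alpha_g$ for all $g$;
- for each $\ell\in[r+1]$, the sets of the level-$\ell$ items of $I$ cover $U$.

**Lemma 4.** *For a complete scheme, let $\mathcal X$ be the space built from its items with $H=2k|Y|$. No $(r,B,M)$-algorithm on $\mathcal X$ has ratio below 3. If one has ratio below 5, then there is $E'\subseteq E$ with $|E'|\le M+3$ such that, for at least half of the contexts $y$, some $I\subseteq E'\cup L_y$ fits $y$ and its sets together cover $U$.*

### 3.3 Memory Lower Bounds

In Lemma 4, the optimum covers $U$ once per level, whereas the algorithm only has to cover it once. Suppose a target has one element in each shard and the quotas allow $r+1$ early items. Then one of these items must cover $\lceil s/(r+1)\rceil$ elements of the target. To reach the exponent $\lceil s/r\rceil$, we use several targets that share a single item at level $r+1$.

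**Theorem 1.** *Let $s,r,B,b\ge1$ and $m\ge2$. Put $p=rb+1$ and assume $k\ge2mp$. There are a metric space of aspect ratio at most 5 and upper bounds $\boldsymbol\beta$ such that, for any lower bounds $\boldsymbol\alpha\le\boldsymbol\beta$, every $(r,B,M)$-algorithm with ratio below 5 satisfies*
$$M+3\ \ge\ \frac{m-1}{2}\left(\frac{k}{11p^2}\right)^{\lceil sb/p\rceil}.$$
*No such algorithm has ratio below 3, whatever its memory. For fixed $s,r,b$, the space has $(k+B)^{O(1)}$ points. In particular, if $k\ge2m(s+r)$, the choice $b=\lceil s/r\rceil$ gives*
$$M+3\ \ge\ \frac{m-1}{2}\left(\frac{k}{11(s+r)^2}\right)^{\lceil s/r\rceil}.$$

The choice $b=1$ is useful when $s$ is large. For two groups and $k\ge121(r+1)^4$, it gives $M+3\ge\frac12k^{s/(2r+2)}$. In this range, memory polynomial in $k$ requires $r=\Omega(s)$.

**Theorem 2.** *Let $s,r,B\ge1$, $m=1$ and $[\alpha_1,\beta_1]=[0,k]$. In each case below, there is a metric space of aspect ratio at most 5 on which every algorithm with ratio below 5 obeys the stated bound.*

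*(i) If $k\ge2r+2$, then $M+3\ge\frac12\cdot2^{\lfloor s/(24(r+1)^2)\rfloor}$.*

*(ii) If $k=2r+2$ and the coordinator may make $\pi$ passes over the suppliers, then $\pi M=\Omega\big(e^{s/(k2^k)}\big)$, provided that $s/(k2^k)$ exceeds an absolute constant.*

## 4 Matching Algorithms for FR-k-SUP

All proofs for this section are in Appendix B.

### 4.1 Chained Algorithm

Let $t=\lceil s/r\rceil$ and $\epsilon\in(0,1]$, and let $d_{\min}$ be the least positive distance in $\mathcal X$. We use the guesses $R=0$ and $R=d_{\min}(1+\epsilon/3)^i$ for $0\le i\le\lceil\log_{1+\epsilon/3}\Delta\rceil$. There are $G=O(\epsilon^{-1}\log(2\Delta))$ guesses, and we process them in parallel.

**Client stage.** Split the shards into $t$ chains of length at most $r$. In round $i$, the $i$-th shard of each chain takes the set broadcast by its predecessor, or the empty set if $i=1$. It greedily adds its own clients at distance more than $2R$ from the current set, and broadcasts the result. The guess is discarded if a set exceeds $k$ points. Let $N_1,\dots,N_t$ be the final sets, and let $N$ be their union.

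**Supplier stage.** The *signature* of a supplier is the set of points of $N$ within distance $R$ of it. Keep the first supplier for each pair of a group and a signature. Also keep the first $k$ suppliers of each group.

**Post-streaming stage.** By exhaustive search, find the least surviving guess $R$ for which a feasible set of stored suppliers serves $N$ within distance $R$. Output that set.

**Theorem 3.** *The chained algorithm is a deterministic $(3+\epsilon)$-approximation with $r$ rounds. Each message has $O(Gk)$ points, and the coordinator stores $O(Gm(k+1)^{\lceil s/r\rceil})$ points.*

Fix $s$, $r$ and a ratio in $(3,5)$, and let $2\le m\le k/(2(s+r))$. Theorem 1 gives $M=\Omega(mk^{\lceil s/r\rceil})$ for every $B$. Theorem 3 achieves $M=O(mk^{\lceil s/r\rceil}\log(2\Delta)\log|\mathcal X|)$ with $B=O(k\log(2\Delta)\log|\mathcal X|)$. The exponent is therefore exact.

### 4.2 One-Round Algorithm

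This algorithm combines the merging step of [13] with the supplier rule of [12]. Each shard broadcasts the first $k$ points of a farthest-first traversal of its clients, or all of them if there are fewer. Let $N$ be the union. Let $c_1,c_2,\dots$ be the first $\min\{k,|N|\}$ points of a farthest-first traversal of $N$, and put $\delta_i=\max_{c\in N}d(c,\{c_1,\dots,c_i\})$.

The coordinator keeps a nearest supplier of each group for each $c_i$, and the first $k$ suppliers of each group. It chooses an index $i$ and a feasible stored set $S$ minimizing $\delta_i+\max_{j\le i}d(c_j,S)$, and outputs $S$.

**Theorem 4.** *The one-round algorithm is a deterministic 5-approximation. Each message has at most $k$ points, and the coordinator stores at most $2mk$ suppliers.*

## 5 Conclusion

We determined how far the client stage of fair range $k$-supplier can be parallelized. For fixed $s$ and $r$ and $2\le m\le k/(2(s+r))$, every ratio strictly between 3 and 5 costs $mk^{\lceil s/r\rceil}$ memory, up to logarithmic factors. In this range, keeping both the ratio and the near-linear summary of [12] takes as many rounds as there are shards.

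## Appendix

## A Proofs for the Lower Bounds

### A.1 Proof of Lemma 1

*Proof.* If $a$ has level $\ell$, then $a_{<i}=w_{<i}$ for all $i\le\min\{\ell,r\}$. For these $i$, the client $c(u,a)$ has $\sigma_i=P_i(o(u))$. The conditions on $a$ in the adjacency rule say exactly that $a$ has level $\ell$. If $\ell=r+1$, the client's label is $D_{o(u)}(w)=\xi$. □

### A.2 Proof of Lemma 2

*Proof.* Every neighbor of $f$ differs from $h_u$ in its address or its label. Indeed, a neighbor has $a_\ell\ne w_\ell$ if $\ell\le r$, and has a label other than $\xi$ if $\ell=r+1$. Hence $d(f,h_u)\ge3$.

Now let $u\notin T$, and suppose there is a path $f,c,f',h_u$. Write $c=(v,a,\sigma,x)$. Then $v\in T$, so $v\ne u$. Let $f'$ have level $\ell'$ and lines $Q_1,\dots,Q_r$. It need not be genuine.

**Case 1: $\ell'=r+1$.** All neighbors of $f'$ have the same address and the same label. This contradicts the first paragraph.

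**Case 2: $\ell'\le r$.** The set of $f'$ contains both $u$ and $v$, so $o(u)\ne o(v)$. Let $i\le\min\{\ell,\ell'\}$.

Since $c$ is adjacent to both $f$ and $f'$, we have $P_i(o(v))=\sigma_i=Q_i(o(v))$. Since $h_u$ is adjacent to $f'$, we have $P_i(o(u))=Q_i(o(u))$. Two lines that agree at two points are equal, so $Q_i=P_i$.

If $\ell'\le\ell$, the edge between $f'$ and $h_u$ requires $w_{\ell'}\ne Q_{\ell'}(0)=w_{\ell'}$, which is impossible. If $\ell<\ell'$, the edge between $f'$ and $c$ requires $a_\ell=Q_\ell(0)=w_\ell$. The edge between $f$ and $c$ requires $a_\ell\ne w_\ell$, again a contradiction.

Thus there is no path of length 3, and $d(f,h_u)=5$. □

### A.3 Proof of Lemma 3

*Proof.* Fix the shared randomness and put $\delta=\sqrt{sB/q}$. For $n\ge0$, let $\mu_n$ be the law of $(P_1,\dots,P_n,\xi,D_1,\dots,D_s)$ from Section 3.1.2, with trees of depth $n$.

**Claim.** Consider an $n$-round protocol with private coins and $B$-bit messages, in which shard $j$ holds $D_j$. Under $\mu_n$, the law of $(\Pi,P_1,\dots,P_n,\xi)$ is within total variation distance $n\delta$ of a law in which $\xi$ is uniform and independent of the other coordinates.

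The claim implies the lemma, because the probability in question is then at most $k/q+r\delta\le1/20+1/20$.

We prove the claim by induction on $n$. The case $n=0$ is trivial. For $n\ge1$, put $P=P_1$. Let $D_{j,v}$ be the part of $D_j$ in the subtree of the child $v$ of the root, and let $D'_j=D_{j,w_1}$. Then
$$Z=(P_2,\dots,P_n,\xi,D'_1,\dots,D'_s)$$
has law $\mu_{n-1}$ and is independent of $P$. Let $V=(V_1,\dots,V_s)$ be the first-round messages.

*The first round reveals little about $Z$.* Given $(P,Z)$, the tables are independent, and the law of $D_j$ depends only on $(P,D'_j)$. Therefore
$$I(V;Z\mid P)\le\sum_jI(V_j;Z\mid P)=\sum_jI(V_j;D'_j\mid P).$$

Fix $j$. Since $j\ne0$, the values $P_i(j)$ and $P_i(0)$ are independent and uniform, and together they determine $P_i$. Consequently $D_j$ on its own has independent uniform entries and is independent of $w$. Conditioning on $P$ is the same as conditioning on $w_1$ and on the root entry $D_j(\emptyset)$. The subtables $D_{j,v}$ are independent given the root entry, so
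$$I(V_j;D'_j\mid P)=\frac1q\sum_{v\in\mathbb Z_q}I\big(V_j;D_{j,v}\mid D_j(\emptyset)\big)\le\frac Bq .$$
Hence $I(P,V;Z)\le sB/q$. By Pinsker's inequality [2], the law of $((P,V),Z)$ is within distance $\delta$ of the product of its two marginals.

*The remaining rounds form a protocol of depth $n-1$.* Given $(P,V,Z)$, the pairs consisting of $D_j$ and the coins of shard $j$ are still independent across $j$. This holds because each $V_j$ is a function of the $j$-th pair alone. The conditional law of the $j$-th pair depends only on $(P,V_j,D'_j)$.

For each value of $(P,V)$, define an $(n-1)$-round protocol on the inputs $D'_j$ as follows. Shard $j$ privately samples its pair from this conditional law, or arbitrarily if the law is undefined. It then continues the original protocol from round 2. Under the true law of $((P,V),Z)$, this reproduces the joint law of $P$, $Z$ and the transcript.

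Replacing the true law by the product law changes the outcome by at most $\delta$ in total variation. Under the product law, $Z$ has law $\mu_{n-1}$ for every value of $(P,V)$, so the induction hypothesis applies. Averaging over $(P,V)$ keeps $\xi$ uniform and independent in the comparison law. The total distance is at most $\delta+(n-1)\delta$. □

### A.4 Proof of Lemma 4

*Proof.* Draw the clients as in Section 3.1.2. Independently, draw a uniform context $y$.

To *stream an item* of level at most $r$ is to present one genuine supplier point with that item. To stream an item of level $r+1$ is to present $q$ such points, one per label. The supplier stream has three parts, each in a fixed order.

1. Stream all items of $E$. Each of these *early suppliers* gets an independent uniform tag from $\{1,\dots,H\}$. Let $\tau$ be the list of tags.
2. Stream all items of $L_y$, with tag 0.
3. Present one private supplier for each isolated client, so that $k_g(y)$ of them are in group $g$.

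Take the set $I$ given by completeness. Choose one supplier for each of its items, using the label $\xi$ at level $r+1$, and add the private suppliers. This set is feasible, and by Lemma 1 it has cost 1. Thus $R^*=1$.

By averaging, fix the algorithm's randomness so that it succeeds with probability at least $2/3$ on this distribution. Write $\mathbf P=(P_1,\dots,P_r)$. The output $S$ is a function of $(\Pi,\mathbf P,\tau,y)$. By Lemma 3, it contains a point labelled $\xi$ with probability at most $1/10$. By Lemma 2, any subset of $F$ without such a point has cost at least 3. This excludes ratios below 3.

Now suppose the ratio is below 5. We bound the number of early suppliers that the algorithm can name.

Fix $(\Pi,\mathbf P)$, which is independent of $\tau$. For a state $W\in\{0,1\}^M$, let $A(W)$ be the union, over all contexts, of the outputs obtained by running parts 2 and 3 from $W$. This set does not depend on $\tau$, and $|A(W)|\le k|Y|$.

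Any $M+4$ distinct points are all early suppliers with probability at most $H^{-(M+4)}$. Indeed, if two of them differ only in their tags, the probability is zero. Otherwise, $M+4$ independent tags must take prescribed values. So the probability that some $A(W)$ contains $M+4$ early suppliers is at most
$$2^M\big(k|Y|/H\big)^{M+4}=1/16 .$$

Let $W$ be the actual state after part 1, and let $E'$ be the set of items of the early suppliers in $A(W)$. Then $E'$ is independent of $y$. With probability at least $2/3-1/10-1/16>1/2$, all of the following hold:

- $S$ is feasible and has cost below 5;
- $S$ contains no point labelled $\xi$;
- $|E'|\le M+3$.

On this event, $S$ contains all $k_0$ private suppliers, since otherwise an isolated client is at distance 5. The items of the other members of $S$ form a set $I\subseteq E'\cup L_y$ that fits $y$. Each $h_u$ is at distance less than 5 from $S$, so by Lemma 2 the sets of $I$ cover $U$.

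Since $E'$ is independent of $y$, some fixed value of $E'$ has the required property. □

### A.5 Proof of Theorem 1

*Proof.* Put $K=\lfloor k/(2p)\rfloor$, so that $K\ge2$ and $K\ge k/(4p)$. Put $t=\lceil sb/p\rceil$.

*The scheme.* Let $U=[s]\times[b]\times\mathbb Z_K$, where $(j,i,z)$ has owner $j$. For $i\in[b]$, $x\in\mathbb Z_K^s$ and $X=(X_1,\dots,X_b)\in(\mathbb Z_K^s)^b$, define
$$T_{i,x}=\{(j,i,x_j):j\in[s]\},\qquad T_X=\bigcup_{i\in[b]}T_{i,X_i}.$$
For each $g\in[m-1]$, the early items are all $(\ell,T_{i,x},g)$ with $\ell\le r$ and all $(r+1,T_X,g)$. Set
$$\beta_g=p\quad(g<m),\qquad\beta_m=k-(m-1)p,\qquad k_0=k-rbK-2 .$$
We have $k_0\ge(m-2)p$, because $rbK+2+(m-2)p\le pK+mp\le k$.

A context is a pair $y=(\gamma,X)$ with $\gamma\in[m-1]$. Its late items are $(r+1,U\setminus T_X,m)$ and all $(\ell,T_{i,X_i+z\mathbf 1},m)$ with $\ell\le r$, $i\in[b]$ and $z\in\mathbb Z_K\setminus\{0\}$. Set $k_\gamma(y)=0$, set $k_g(y)=p$ for every other $g<m$, and set $k_m(y)=k_0-(m-2)p$.

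*Completeness.* Take all $rb(K-1)+1$ late items. From group $\gamma$, take the $rb$ items $(\ell,T_{i,X_i},\gamma)$ and the item $(r+1,T_X,\gamma)$. Each level covers $U$.

Counting private suppliers, each group $g<m$ is used exactly $p$ times. Group $m$ is used
$$rb(K-1)+1+k_0-(m-2)p=\beta_m$$
times. The total is $k$, so the scheme is complete for every $\boldsymbol\alpha\le\boldsymbol\beta$. Lemma 4 now excludes ratios below 3.

*Counting.* Let $E'$ be given by Lemma 4. Suppose that $I\subseteq E'\cup L_y$ fits $y=(\gamma,X)$ and covers $U$. The late sets avoid $T_X$, and private suppliers fill every group $g<m$ other than $\gamma$. So at most $p$ early items, all in group $\gamma$, cover the $sb$ elements of $T_X$. One of them contains at least $t$ of these elements.

A fixed early set has at most one element $(j,i,z)$ for each pair $(j,i)$. For a uniform context, these elements lie in $T_X$ independently, each with probability $1/K$. Independently of this, the item is in group $\gamma$ with probability $1/(m-1)$. Since $\binom{sb}{t}\le(e\,sb/t)^t\le(ep)^t$, a union bound over $E'$ gives
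$$\frac12\le\frac{M+3}{m-1}\binom{sb}{t}K^{-t}\le\frac{M+3}{m-1}\left(\frac{4ep^2}{k}\right)^t .$$
As $4e<11$, the main bound follows.

For fixed $s,r,b$, the quantities $|U|$, $|Y|$ and the number of items are polynomial in $k$, and $q=O(k+B)$. Hence $|\mathcal X|=(k+B)^{O(1)}$.

Finally, let $b=\lceil s/r\rceil$. Then $r(b-1)\le s-1$, so $p\le s+r$ and
$$(b-1)p=b\cdot r(b-1)+b-1\le sb-1 .$$
Thus $b-1<sb/p<s/r\le b$, which gives $t=\lceil s/r\rceil$. □

### A.6 Proof of Theorem 2

*Proof.* (i) Put $p=2r+2$, $K=6p$ and $t=\lfloor s/(6p^2)\rfloor$. We may assume $t\ge1$. Let $U=[pt]\times\mathbb Z_K$. Since $|U|\le s$, we can give all elements distinct owners. For $x\in\mathbb Z_K^{pt}$, let $T_x=\{(i,x_i):i\in[pt]\}$.

The early items are all $(\ell,T_x,1)$ with $\ell\in[r+1]$. A context is a vector $X\in\mathbb Z_K^{pt}$, and its late items are $(\ell,U\setminus T_X,1)$ for $\ell\in[r+1]$. Let $k_0=k_1(X)=k-p$. Taking $T_X$ and its complement at every level shows that the scheme is complete.

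A cover that fits $X$ has at most $p$ items, and only early items meet $T_X$. So one of its early sets contains at least $t$ elements of $T_X$. For a fixed early set, this has probability at most $\binom{pt}{t}K^{-t}\le(e/6)^t\le2^{-t}$. Lemma 4 gives $(M+3)2^{-t}\ge1/2$.

(ii) We follow Nisan's reduction [15]. It uses the following fact: deciding whether two subsets of $[N]$ intersect, with public coins and error at most $1/3$, requires $\Omega(N)$ bits of communication [10, 11, 16].

Let $U=[s]$ with $o(u)=u$, and let $N=\lfloor e^{s/(k2^k)}/3\rfloor$. Choose $T_1,\dots,T_N\subseteq U$ independently and uniformly. Consider a sequence of $k$ of these sets or their complements, with repetitions allowed, in which no index appears in both forms. It covers $U$ with probability at most $(1-2^{-k})^s\le e^{-s/2^k}$. There are at most $(2N)^k<e^{s/2^k}$ such sequences, so we can fix the sets so that none of them covers $U$. In particular, the $2N$ sets and complements are all distinct.

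Build $\mathcal X$ from these $2N$ sets at all levels, with $H=k_0=0$. Alice holds $J_1\subseteq[N]$ and Bob holds $J_2\subseteq[N]$. They draw the clients with public coins and compute $\Pi$ without communicating. Alice streams the items $(\ell,T_i,1)$ for $i\in J_1$ and all $\ell$. Bob streams the items $(\ell,U\setminus T_i,1)$ for $i\in J_2$ and all $\ell$. They simulate $\pi$ passes with at most $2\pi M$ bits.

If $J_1\cap J_2\ne\emptyset$, then $R^*=1$ by Lemma 1, since $k=2(r+1)$. By Lemmas 2 and 3, with probability at least $2/3-1/10>1/2$, the output consists of at most $k$ streamed suppliers whose sets cover $U$. It then contains both $T_i$ and $U\setminus T_i$ for some $i$, and any such $i$ lies in $J_1\cap J_2$.

Bob sends such an index if the output has one, and the players accept only if both hold it. They never accept disjoint inputs. Two repetitions reduce the error to at most $1/4$. Hence $4\pi M+O(\log N)=\Omega(N)$, which proves the claim. □

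## B Proofs for the Algorithms

Both proofs use two observations.

- *Packing.* Clients that are pairwise more than $2R^*$ apart have distinct nearest optimal suppliers. So there are at most $k$ of them.
- *Padding.* Let $S^*$ be an optimal solution. Suppose a stored set has at most $|S^*\cap F_g|$ suppliers in each group $g$. Since $\min\{k,|F_g|\}$ suppliers of group $g$ are stored, the set extends to a stored set with exactly these counts. The extension is feasible.

### B.1 Proof of Theorem 3

*Proof.* For a surviving guess $R$, each client is within $2R$ of $N$. So any set that serves $N$ within $R$ has cost at most $3R$.

Some guess satisfies $R^*\le R\le(1+\epsilon/3)R^*$, and it survives by packing. Replace each supplier of $S^*$ by the stored supplier with the same group and signature, and pad the result. This gives a feasible stored set that serves $N$ within $R$. The output therefore has cost at most $(3+\epsilon)R^*$.

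The points of each $N_i$ are pairwise more than $2R$ apart, so a signature contains at most one of them. There are thus at most $(k+1)^t$ signatures per guess, which gives the memory bound. Each message contains at most $k$ points or a discard flag per guess. □

### B.2 Proof of Theorem 4

*Proof.* Suppose a client were more than $2R^*$ from the points sent by its shard. By the farthest-first rule, these points and that client would be $k+1$ clients pairwise more than $2R^*$ apart, contradicting packing. So every client is within $2R^*$ of $N$. The same argument shows that some $\delta_i$ is at most $2R^*$.

Take the least such $i$. Then $c_1,\dots,c_i$ are pairwise more than $2R^*$ apart, so they have distinct nearest optimal suppliers. For each $j\le i$, take the stored supplier nearest to $c_j$ in the group of its optimal supplier. Padding gives a feasible stored set within $R^*$ of each of $c_1,\dots,c_i$.

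The minimized quantity is therefore at most $3R^*$. Hence the output serves $N$ within $3R^*$, and it serves all clients within $5R^*$. □

## C Limitations and Future Work

**Limitations.** The exponent is exact for fixed $s$ and $r$ and $2\le m\le k/(2(s+r))$. For one group, or when $r$ is large compared with $k$, our bounds do not match. The hard instances use general metrics and have more than $B^r$ clients. Some dependence on $B$ is necessary, since a small shard could broadcast all its clients. The lower bounds also rely on the client-first order: the shards are not consulted again once suppliers have been read.

**Future work.** It remains open whether the exponent of $k$ must grow with $s$ for a single group. It also remains open how the exponent changes when several supplier passes are allowed.
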